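\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\C{{\mathscr C}}
\def\e{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Glivenko--Cantelli alternative for neural networks\\ under uniform and Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pestov (2010) showed that a sigmoidal network can have arbitrarily high sample complexity under a suitable purely atomic distribution. We obtain arbitrarily high rates under the uniform distribution on an interval, for a network with two analytic hidden units which is Glivenko--Cantelli under every distribution. We then prove that one trainable bias makes such an example impossible. A concept class on $\R^d$ invariant under translations and dilations either shatters almost every sample or is polynomially learnable under uniform and Gaussian inputs. If a Gaussian sample of size $n$ is shattered with probability at most $1/2$, then $\e^{-O(dn)}$ examples suffice, and this exponent has the optimal order for $n>2d+2$. The alternative applies to all networks with a trainable first layer, whatever their activation functions. It fails if the Glivenko--Cantelli property is weakened to learnability.
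\end{abstract}

\section{Introduction}

The starting point is Problem 12.6 of Vidyasagar \cite{vid}. In the distribution-free model a learnable concept class is automatically learnable from polynomially many examples. Vidyasagar asks whether this can fail under a fixed distribution, what the intrinsic reason for the phenomenon is, and in which other settings it persists.

It can fail. Exponential sample complexity was exhibited by Benedek and Itai \cite{BI}, and for a neural network by Hammer \cite{hammer}. Pestov \cite{pestov} proved that a network of Sontag \cite{sontag} attains arbitrarily high rates. His input distribution is purely atomic and is built from the desired rate. The devices he offers for removing the atoms lead either to a singular distribution or to a class no longer presented as a network. Under the uniform distribution, as he observes, Sontag's network shatters almost every sample and is not learnable at all.

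So can a network have a finite but enormous sample complexity under the uniform distribution? We show that it can. For any prescribed rate there is a real-analytic sigmoid with which Sontag's architecture needs at least that many examples under the uniform distribution on $[0,1]$, while being Glivenko--Cantelli under every distribution (Corollary \ref{c:rates}).

Our main result says that this is as far as one can go. Sontag's architecture has no bias. Once the weights and biases of the first layer are trainable, the concept class is invariant under translations and dilations, and invariance turns the Glivenko--Cantelli property into a quantitative one. Either almost every sample of every size is shattered, or empirical means converge uniformly at a polynomial rate (Theorem \ref{th:main}). The degree is $O(dn)$, where $d$ is the number of inputs and $n$ is the least size at which a Gaussian sample is shattered with probability at most $1/2$. It follows that an invariant class which is learnable under each distribution separately, at whatever rates, is polynomially learnable under the uniform and Gaussian distributions (Corollary \ref{c:every}). This is a fixed-distribution setting of the kind Vidyasagar asks for.

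Our examples show that the theorem is tight in three respects. The degree can be as large as $d(n-4)+1$. Neither dilations alone nor translations alone suffice. Finally, an invariant class that is merely learnable under the uniform distribution can have arbitrarily high sample complexity.

The Glivenko--Cantelli criteria of Talagrand \cite{tal} and van Handel \cite{vh} give no rates, and by \cite{pestov} none are available in general. The usual polynomial bounds for networks come from finite VC dimension, which requires tame activation functions \cite{MS,kratsios}. Under product and weakly dependent distributions, finite VC dimension along axis-parallel lines can serve instead \cite{HMS}. Our theorem covers classes on the real line of infinite VC dimension, to which neither approach applies.

The proof borrows two ideas from other fields. One is the second moment method over a group of similarities, used by Greenleaf, Iosevich, Liu and Palsson \cite{GILP} to show that sets of large dimension contain a positive measure of simplex shapes. We need a quantitative version with absolute constants, and prove one in Gaussian space. The other is the method of containers \cite{KW,BMS,ST}, which we finish with a sample compression bound as in \cite{LW}. The examples develop Pestov's class of thin unions of intervals \cite[Sect.~II-E]{pestov} and Sontag's trick of hiding oscillations in the even part of a sigmoid.

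\section{Shattering, learnability and invariance}

\subsection{Sample complexity}

Concepts are Borel subsets of $\R^d$, and $\lambda$ denotes Lebesgue measure. Given a class $\C$ and a distribution $\mu$, let $m(\e,\delta)$ be the least number of labelled examples from which some rule finds, for every target in $\C$, a hypothesis of error at most $\e$ with probability at least $1-\delta$. The rule may know $\mu$, use randomness and output any Borel set.

\begin{theorem}[Benedek and Itai \cite{BI}]\label{th:BI}
(a) If $\C$ has an $\e/2$-cover in $L^1(\mu)$ by $k$ concepts, then $m(\e,\delta)=O(\e^{-1}\log(k/\delta))$.
(b) If $\C$ contains $k$ concepts at pairwise distance greater than $2\e$, then $m(\e,1/2)\ge\log_2k-1$.
\end{theorem}

\subsection{The Glivenko--Cantelli property}

A class is {\em admissible} if it can be indexed by a standard Borel space so that $\{(w,x):x\in C_w\}$ is Borel. Countable classes and networks with Borel activations are admissible. For such classes the events and suprema below are universally measurable. A tuple is {\em shattered} if its points are distinct and form a shattered set.

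Let $X_1,\dots,X_N$ be an i.i.d. sample from $\mu$, with empirical measure $\mu_N$. Write $V_N$ for the largest size of a shattered subset of the sample, and put $\Delta_N=\sup_{C\in\C}|\mu_N(C)-\mu(C)|$. The class is {\em Glivenko--Cantelli} under $\mu$ if $\E\Delta_N\to0$. If $S_N$ is the number of traces of $\C$ on the sample, then the standard inequalities of VC theory \cite{BBL} read
\begin{equation}\label{eq:vc}
S_N\le(N+1)^{V_N},\qquad
\E\Delta_N\le2\sqrt{\frac{2\,\E\log(2S_N)}{N}},\qquad
\P(\Delta_N>\E\Delta_N+s)\le e^{-2Ns^2}.
\end{equation}

A {\em witness of irregularity} is a set $W$ with $\mu(W)>0$ such that, for every $n$, almost all tuples in $W^n$ are shattered. A witness contains no atoms, and its subsets of positive measure are again witnesses.

\begin{theorem}[Talagrand \cite{tal}, Th.~2]\label{th:tal}
An admissible class fails to be Glivenko--Cantelli under $\mu$ exactly when it has a witness of irregularity.
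\end{theorem}

\begin{theorem}[van Handel \cite{vh}, Th.~1.3]\label{th:vh}
A countable class which is totally bounded in $L^1(\mu)$ for every distribution $\mu$ is Glivenko--Cantelli under every distribution.
\end{theorem}

\subsection{Invariant classes}

A {\em homothety} is a map $x\mapsto ax+b$ with $a>0$ and $b\in\R^d$. It is {\em rational} if $a\in\Q$ and $b\in\Q^d$. Call a class {\em invariant} if it is closed under rational homotheties. If the input enters a network only through expressions $w_i\cdot x+b_i$ with trainable $w_i$ and $b_i$, then its concept class is invariant, regardless of the later layers.

Let $\gamma$ be the standard Gaussian measure on $\R^d$. The {\em index} $n(\C)$ of an admissible class is the least $n$ for which the shattered $n$-tuples have $\gamma^{\otimes n}$-measure at most $1/2$. If there is no such $n$, then $n(\C)=\infty$.

A distribution on $\R^d$ is {\em regular} if it has a bounded density and a finite moment of order $d$. Non-degenerate Gaussians and uniform distributions on cubes are regular.

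\section{Invariant Glivenko--Cantelli classes are polynomially learnable}

\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that the following holds for every admissible invariant class $\C$ on $\R^d$.

(a) If $n(\C)=\infty$, then under every absolutely continuous distribution almost every finite sample is shattered, and $\C$ is not Glivenko--Cantelli.

(b) If $n(\C)=n<\infty$, then under every regular distribution $\mu$,
\[\E\Delta_N=O\big(N^{-1/(Kdn)}\big),\]
and every rule returning a consistent concept from $\C$ learns $\C$ from $O(\e^{-Kdn}+\e^{-2}\log(1/\delta))$ examples. The implied constants depend only on $\mu$ and $n$.
\end{theorem}

The plan for (b) is as follows. We show that every set of measure $\alpha$ contains many non-shattered $n$-tuples, at some scale polynomial in $\alpha$. This lets us enclose each shattered set in a set of measure less than $\alpha$ determined by polynomially many of its points. A union bound then controls $V_N$. In this section $\lesssim$ hides absolute constants only.

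\subsection{Averaging over homotheties}

Unless indicated otherwise, norms and inner products are those of $L^2(\gamma)$. Let $\gamma_{y,t}$ be the Gaussian measure with mean $y$ and covariance $tI$, and put $P_tf(y)=\int f\,d\gamma_{y,t}$. Let $\Pi_k$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $k$. By Mehler's formula, for $0\le r<1$ the operator $T_rf(x)=P_{1-r^2}f(rx)$ equals $\sum_kr^k\Pi_k$, where $0^0=1$.

We use the random homothety
\[g(x)=\sqrt\tau\,x+\sqrt{1-\tau}\,G,\]
where $\tau$ is uniform on $[1/4,1/2]$ and $G\sim\gamma$ is independent of $\tau$. Note that $\E\ip{f\circ g}{1}=\ip f1$.

\begin{lemma}\label{l:smooth}
For $f,w\in L^2(\gamma)$,
\[\E\ip{f\circ g}{w}^2\lesssim\sum_{m\ge0}\|\Pi_mw\|^2\sum_{k\ge m}\frac{\|\Pi_kf\|^2}{\sqrt{k+1}}.\]
\end{lemma}

\begin{IEEEproof}
Write $f_k=\|\Pi_kf\|$ and $w_m=\|\Pi_mw\|$. Fix $\tau$ and consider $H(x,y)=f(\sqrt\tau x+\sqrt{1-\tau}\,y)$ in $L^2(\gamma\otimes\gamma)$, with components $H_{m,l}=(\Pi_m\otimes\Pi_l)H$. If $(x,x')$ and $(y,y')$ are independent Gaussian pairs with correlations $r$ and $s$, then the arguments of $f$ in $H(x,y)$ and $H(x',y')$ have correlation $\tau r+(1-\tau)s$. Hence
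\[\sum_{m,l}r^ms^l\|H_{m,l}\|^2=\sum_k(\tau r+(1-\tau)s)^kf_k^2 .\]
Comparing coefficients gives
\[\|H_{m,l}\|^2=q_{m,l}\,f_{m+l}^2,\qquad q_{m,l}=\binom{m+l}{m}\tau^m(1-\tau)^l.\]
The component of degree $l$ of $y\mapsto\ip{H(\cdot,y)}{w}$ therefore has norm at most $\sum_m\sqrt{q_{m,l}}\,f_{m+l}w_m$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E\big[\ip{f\circ g}{w}^2\mid\tau\big]\le\sum_l\Big(\sum_m\sqrt{q_{m,l}}\Big)\Big(\sum_m\sqrt{q_{m,l}}\,f_{m+l}^2w_m^2\Big).
\end{equation}

If $p$ is a probability density with mean $a$ and variance at most $s^2$, then Cauchy--Schwarz with the weight $1+(x-a)^2/s^2$ gives $\int\sqrt p\lesssim\sqrt s$. The same holds for a probability mass function on the integers when $s\ge1$.

As a function of $m$, the quantity $(1-\tau)q_{m,l}$ is a negative binomial mass function of variance $(l+1)\tau/(1-\tau)^2\le2(l+1)$. As a function of $\tau\in[0,1]$, the quantity $(m+l+1)q_{m,l}$ is a beta density of variance at most $1/(m+l+1)$. Thus
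\[\sum_m\sqrt{q_{m,l}}\lesssim(l+1)^{1/4},\qquad
\E\sqrt{q_{m,l}}\lesssim(m+l+1)^{-3/4}.\]
Insert the first bound in \eqref{eq:cs}, average over $\tau$ using the second, and put $k=m+l$.
\end{IEEEproof}

The next lemma says that if a density is not much concentrated at any scale, then a single random homothety makes its $n$-th tensor power nearly constant.

\begin{lemma}\label{l:flat}
Let $0<\eta\le1/(8n)$. Let $f\ge0$ be a bounded Borel function with $\int f\,d\gamma=1$ and
\begin{equation}\label{eq:frost}
P_tf(y)\le(2/t)^\eta\qquad(y\in\R^d,\ 0<t\le1).
\end{equation}
Then $F(x_1,\dots,x_n)=\E\prod_{i=1}^nf(g(x_i))$ satisfies $\int(F-1)^2\,d\gamma^{\otimes n}\lesssim n\eta$.
\end{lemma}

\begin{IEEEproof}
Let $u=f\circ g$, let $u'$ be an independent copy of $u$, and put $R=\ip{u}{u'}\ge0$. We have $\int F\,d\gamma^{\otimes n}=\E\ip u1^n\ge1$ by Jensen's inequality, and $\int F^2\,d\gamma^{\otimes n}=\E R^n$. So it suffices to show that $\E R^n-1\lesssim n\eta$.

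Put $r_j=1-2^{-j}$ for $j\ge0$, so that $1-r_j^2\ge2^{-j}$. Since $T_ru(x)=P_{\tau(1-r^2)}f(g(rx))$, condition \eqref{eq:frost} gives the pointwise bounds
\begin{equation}\label{eq:point}
T_{r_j}f\le2^{(j+1)\eta},\qquad T_{r_j}u\le2^{(j+3)\eta}.
\end{equation}
Also, by convexity in $\eta\in[0,1/8]$,
\begin{equation}\label{eq:conv}
2^{(j+4)\eta}-1\lesssim\eta\,2^{j/8}.
\end{equation}
For $j\ge1$ and $k\le2^j$ we have $r_j^k\ge1/4$. Therefore
\[\sum_{1\le k\le2^j}\|\Pi_kf\|^2\le4\big(\ip{T_{r_j}f}{f}-1\big)\lesssim\eta\,2^{j/8},\]
and summing over dyadic ranges of $k$ yields
\begin{equation}\label{eq:tail}
\sum_{k\ge m}\frac{\|\Pi_kf\|^2}{\sqrt{k+1}}\lesssim\eta\,m^{-3/8}\qquad(m\ge1).
\end{equation}

Let $R_j=\ip{u}{T_{r_j}u'}$. Then $R_j\to R$ pointwise. Since $\ip u1=T_{r_0}u$, \eqref{eq:point} gives $R_j\le2^{(j+6)\eta}$.

The operator $D_j=T_{r_{j+1}}-T_{r_j}$ kills constants. On degree $m\ge1$ it acts as multiplication by a number $a_{j,m}$ with
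\[0\le a_{j,m}\le\min(1,m2^{-j})\le(m2^{-j})^{3/8}.\]
Apply Lemma \ref{l:smooth} conditionally on $u'$, with $w=D_ju'$, and use \eqref{eq:tail}:
\[\E(R_{j+1}-R_j)^2\lesssim\eta\,\E\sum_{m\ge1}m^{-3/8}a_{j,m}^2\|\Pi_mu'\|^2\le\eta\,2^{-3j/8}\,\E\ip{D_ju}{u}.\]
Here $\E\ip{T_{r_{j+1}}u}{u}\le2^{(j+4)\eta}$ by \eqref{eq:point}, while $\E\ip{T_{r_j}u}{u}\ge\E\ip u1^2\ge1$. In view of \eqref{eq:conv}, we get $\E(R_{j+1}-R_j)^2\lesssim\eta^22^{-j/4}$. The triangle inequality then gives $\E(R-R_j)^2\lesssim\eta^22^{-j/4}$.

Since $2^{(j+6)\eta}+\eta\le2^{(j+8)\eta}$, Chebyshev's inequality implies
\[\P\big(R>2^{(j+8)\eta}\big)\le\P(R-R_j>\eta)\lesssim2^{-j/4}\qquad(j\ge0).\]
Hence $\E R^{1/(8\eta)}\le K_1$ for an absolute constant $K_1\ge1$. As $8n\eta\le1$, Jensen's inequality gives $\E R^n\le K_1^{8n\eta}\le1+8K_1n\eta$.
\end{IEEEproof}

\subsection{Large sets contain non-shattered tuples}

Let $\C$ be admissible and invariant, of index $n<\infty$. Fix $\eta=c/n$, where the absolute constant $c\in(0,1/8]$ is so small that Lemma \ref{l:flat} gives $\int(F-1)^2\,d\gamma^{\otimes n}\le1/16$.

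Choose a Borel set of non-shattered $n$-tuples of distinct points, of $\gamma^{\otimes n}$-measure at least $1/2$. Let $Z$ be the union of its images under all rational homotheties, acting on the $n$ points simultaneously. Then $Z$ is Borel, and by invariance of $\C$,
\begin{equation}\label{eq:free}
S^n\cap Z=\emptyset\quad\text{for every shattered set }S.
\end{equation}
Homotheties act continuously on $L^1_{\rm loc}$, and the rational ones are dense. So every homothety preserves $Z$ up to a Lebesgue null set.

\begin{lemma}\label{l:super}
If $E\subseteq\R^d$ is Borel and $\gamma(E)\ge\alpha>0$, then there are $y\in\Q^d$ and a rational $t>\alpha^{1/\eta}/8$ such that
\[\gamma_{y,t}^{\otimes n}(Z\cap E^n)>\alpha^n/8.\]
\end{lemma}

\begin{IEEEproof}
Let $s$ be the supremum of $t^\eta\gamma_{y,t}(E)$ over $y\in\R^d$ and $0<t\le1$. Then $\alpha\le s\le1$. Choose $y_0$ and $t_0\le1$ so that $a=\gamma_{y_0,t_0}(E)$ satisfies $t_0^\eta a>2^{-\eta}s$. It follows that $a>2^{-\eta}\alpha$ and $t_0>\alpha^{1/\eta}/2$.

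The function $f(x)=a^{-1}1_E(y_0+\sqrt{t_0}\,x)$ has $\gamma$-mean one, and for $0<t\le1$,
\[P_tf\le a^{-1}s\,(tt_0)^{-\eta}\le(2/t)^\eta.\]
By Lemma \ref{l:flat}, $\int_ZF\,d\gamma^{\otimes n}\ge1/2-1/4$. Hence $\int_Z\prod_if(g(x_i))\,d\gamma^{\otimes n}\ge1/4$ for some realization of $g$.

The homothety $x\mapsto y_0+\sqrt{t_0}\,g(x)$ preserves $Z$ up to a null set, and carries $\gamma$ to some $\gamma_{y,t}$ with $t=\tau t_0>\alpha^{1/\eta}/8$. Therefore $\gamma_{y,t}^{\otimes n}(Z\cap E^n)\ge a^n/4>\alpha^n/8$. The left side is continuous in $(y,t)$, so these can be taken rational.
\end{IEEEproof}

\subsection{Containers for shattered sets}

Let $Q=[-1/2,1/2]^d$. For $0<\alpha<1$ put
\[\beta=\frac{\alpha^n}{8},\qquad
\ell=\Big\lceil\frac n\beta\big(8\alpha^{-1/\eta}\big)^{d/2}\Big\rceil .\]
A {\em list} is a sequence of at most $\ell$ tuples of points, each of length less than $n$. Empty tuples are allowed.

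\begin{lemma}\label{l:cont}
One can assign to every list $\Lambda$ a set $E_\Lambda\subseteq Q$ with $\gamma(E_\Lambda)<\alpha$, in such a way that $\{(\Lambda,x):x\in E_\Lambda\}$ is Borel and every shattered set $S\subseteq Q$ lies in $E_\Lambda$ for some list $\Lambda$ made of points of $S$.
\end{lemma}

\begin{IEEEproof}
Let $E\subseteq Q$ be Borel with $\gamma(E)\ge\alpha$. Let $\nu=\gamma_{y,t}$ come from the first pair, in a fixed enumeration of the rational pairs, that satisfies Lemma \ref{l:super}. For a tuple $\bar x$ of length $j\le n$ let
\[D(\bar x)=\nu^{\otimes(n-j)}\{\bar z:(\bar x,\bar z)\in Z\cap E^n\},\]
which for $j=n$ is the indicator of $Z\cap E^n$. Call $\bar x$ {\em heavy} if $D(\bar x)>\beta(1-j/n)$. The empty tuple is heavy, and heavy $n$-tuples lie in $Z$.

For $j<n$ let $B(\bar x)\subseteq E$ be the set of points $z$ for which $(\bar x,z)$ is heavy. If $\bar x$ is heavy, then
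\[\beta\Big(1-\frac jn\Big)<\int D(\bar x,z)\,d\nu(z)\le\nu(B(\bar x))+\beta\Big(1-\frac{j+1}{n}\Big),\]
so $\nu(B(\bar x))>\beta/n$. The density of $\nu$ is at most $t^{-d/2}$, and hence $\lambda(B(\bar x))>1/\ell$.

Given a list $\Lambda$, start with $E=Q$ and read the tuples in order. On reading $\bar x$, replace $E$ by $E\setminus B(\bar x)$ if $\gamma(E)\ge\alpha$, and do nothing otherwise. Here $\nu$ and $B(\bar x)$ are computed from the current $E$. Let $E_\Lambda$ be the final set if its $\gamma$-measure is less than $\alpha$, and $\emptyset$ otherwise. Borel dependence on $\Lambda$ follows by induction from Fubini's theorem.

Given a shattered $S\subseteq Q$, build the list as follows. As long as $\gamma(E)\ge\alpha$, append a longest heavy tuple $\bar x$ of points of $S$. Its length is less than $n$ by \eqref{eq:free}. By maximality $B(\bar x)$ misses $S$, so the inclusion $S\subseteq E$ is preserved. Each step removes Lebesgue measure more than $1/\ell$ from $Q$, so there are at most $\ell$ steps.
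\end{IEEEproof}

\subsection{The alternative}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
(a) If a Gaussian sample of size $k$ is shattered with probability $p$, then one of size $jk$ is shattered with probability at most $p^j$. So $n(\C)=\infty$ forces $p=1$ for all $k$. The non-shattered tuples are then Lebesgue null, and $\R^d$ is a witness of irregularity for every absolutely continuous distribution.

(b) Let $0<\theta<1$. By the moment assumption there is an integer $L=O(\theta^{-1/d})$ with $\mu(LQ)\ge1-\theta$. The points $Y_i=X_i/L$ have the same $V_N$ as the $X_i$, and their density is $O(1/\theta)$. Thus for some $M=M(\mu)\ge1$ and all Borel $E\subseteq Q$ we have $\P(Y_i\in E)\le M\gamma(E)/\theta$. Apply Lemma \ref{l:cont} with $\alpha=\theta^2/M$. Then
\[\ell=O(\theta^{-K_0dn}),\qquad K_0=2+1/c.\]

A list of sample points is specified by its indices in at most $(N+1)^{n\ell}$ ways. Fix the indices and condition on the at most $n\ell$ points involved. The remaining points fall in $E_\Lambda\cup(\R^d\setminus Q)$ independently, each with probability at most $2\theta$. By Chernoff's bound, more than $4\theta N$ of them do so with probability at most $e^{-2\theta N/3}$. Every shattered subset of the sample lies in one of these sets, so
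\[\P(V_N>n\ell+4\theta N)\le(N+1)^{n\ell}e^{-2\theta N/3}.\]

Take $\theta=N^{-\kappa}$ with $\kappa=1/(2K_0dn)\le1/4$. Then $n\ell=O(\sqrt N)$ and $\theta N\ge N^{3/4}$, whence $\E V_N=O(N^{1-\kappa})$. By \eqref{eq:vc}, $\E\Delta_N=O(N^{-\kappa/3})$. This is the first claim, with $K=6K_0$.

For a target $C$, the class $\{H\triangle C:H\in\C\}$ has as many traces on the sample as $\C$, so it obeys the same bound. A consistent $H$ has $\mu_N(H\triangle C)=0$. The last inequality in \eqref{eq:vc} now gives the stated sample size.
\end{IEEEproof}

\begin{corollary}\label{c:every}
If an invariant class of Borel sets is PAC learnable under each fixed distribution on $\R^d$, then under every regular distribution its sample complexity is polynomial in $1/\e$ and $\log(1/\delta)$.
\end{corollary}

\begin{IEEEproof}
Let $\mu$ be regular. Take a countable $L^1(\mu)$-dense subclass of $\C$ and close it under rational homotheties, obtaining a countable invariant $\C_0\subseteq\C$. By Theorem \ref{th:BI}(b), $\C_0$ is totally bounded under every distribution. By Theorem \ref{th:vh} it is Glivenko--Cantelli under $\gamma$. So Theorem \ref{th:main} makes it polynomially learnable under $\mu$.

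By Theorem \ref{th:BI}(b) again, the logarithm of the $\e$-covering number of $\C_0$ in $L^1(\mu)$ is polynomial in $1/\e$. The same is true of $\C$ by density, and Theorem \ref{th:BI}(a) applies.
\end{IEEEproof}

\section{Arbitrary rates occur under the uniform distribution}

In this section $m(\e,\delta)$ refers to the uniform distribution on $[0,1]^d$, and implied constants may depend on $d$. For an open set $A=-A$ in $\R^d$, define the admissible classes
\[\C_A=\big\{\{x:wx+b\in A\}:w\in\R,\ b\in\R^d\big\},\qquad
\C_A^0=\big\{\{x:wx\in A\}:w\in\R\big\}.\]
The first is invariant, and the second is closed under dilations. By symmetry of $A$, every concept other than $\emptyset$ and $\R^d$ is obtained with $w>0$.

Fix a non-decreasing sequence of integers $M_k\ge k$. Say that a class {\em has profile} $(M_k)$ if for all large $k$,
\begin{equation}\label{eq:profile}
m(2^{-k-d-3},1/4)\ge2^{k-3}M_k^d,\qquad
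m(2^{4-k},\delta)=O\big(2^k(M_k^d+\log(1/\delta))\big).
\end{equation}

\subsection{Two standard estimates}

\begin{lemma}\label{l:lower}
Let $I_0,I_1,\dots,I_M\subseteq[0,1]^d$ be disjoint Borel sets with $\lambda(I_0)\le v$ and $\lambda(I_i)=v>0$ for $i\ge1$. Suppose that for each $J\subseteq\{1,\dots,M\}$ some concept agrees with $\bigcup_{i\in J}I_i$ on $[0,1]^d\setminus I_0$. Then $m(Mv/8,1/4)>1/(8v)$.
\end{lemma}

\begin{IEEEproof}
Choose $J$ uniformly at random and take at most $1/(8v)$ examples. For each $i\ge1$, the sample misses $I_0\cup I_i$ with probability at least $3/4$, and its labels are then independent of whether $i\in J$. So the expected error on $I_1\cup\dots\cup I_M$ is at least $3Mv/8$. For a successful learner it would be at most $\frac34\cdot\frac{Mv}8+\frac14Mv<3Mv/8$.
\end{IEEEproof}

All boxes below are axis-parallel.

\begin{lemma}\label{l:upper}
If $U$ is a union of $B\ge1$ open boxes and $0<\e<1$, then the sets $\{x\in[0,1]^d:wx+b\in U\}$ have an $\e$-cover in $L^1(\lambda)$ of size $(2B/\e)^{O(1)}$.
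\end{lemma}

\begin{IEEEproof}
Use a grid of mesh $1/q$, where $q=\lceil2dB/\e\rceil$. Each set is a union of at most $B$ boxes, so it is within $\e$ of the union of the cells whose centres it contains. That union is determined by the signs of $s=2dBq^d$ affine functions of $(w,b)\in\R^{d+1}$. These have $O(s^{d+1})$ sign patterns.
\end{IEEEproof}

\subsection{Dilations alone}

\begin{theorem}\label{th:nobias}
For $d=1$ there is a set $A$ such that $\C_A^0$ has profile $(M_k)$ and is Glivenko--Cantelli under every distribution on $\R$.
\end{theorem}

\begin{IEEEproof}
For $k\ge2$ put $v_k=2^{-k-1}/M_k\le1/16$. The {\em teeth} of level $k$ are the intervals
\[1-2^{-k}+\big(2iv_k,(2i+1)v_k\big),\qquad0\le i<M_k.\]
They lie in $(3/4,1)$ and have total length $2^{-k-1}$. A {\em pattern} of level $k$ is any union of these teeth. Enumerate all patterns, level by level, as $A_1,A_2,\dots$ Put $L_0=1$ and $L_j=L_{j-1}/v_k$, where $k$ is the level of $A_j$. Let $A=\bigcup_j\pm L_jA_j$.

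If $A_j$ has level $k$, then the concept with $w=L_j$ agrees with $A_j$ on $(v_k,1]$. Lemma \ref{l:lower} with $I_0=[0,v_k]$ gives the lower bound in \eqref{eq:profile}.

Let $U$ be the part of $A$ coming from levels at most $k$. It consists of $B\le2kM_k2^{M_k}$ intervals. For $w>0$,
\[\lambda\big((A\setminus U)\cap[0,w]\big)\le\sum_{j:\,L_j<4w/3}2^{-k-2}L_j\le2^{-k}w.\]
By Lemma \ref{l:upper}, the class has a $2^{1-k}$-cover whose size has logarithm $O(M_k)$. Moving the centres into the class at most doubles the radius. Theorem \ref{th:BI}(a) gives the upper bound.

Suppose that $W$ is a witness of irregularity for some distribution. As $W$ has no atoms and the concepts are symmetric, we may assume that $W\subseteq[a,2a]$ with $a>0$. For some $k$, the pairs $(x,x')\in W^2$ with $x/x'<1-2^{-k}$ have positive measure.

Consider a concept, with parameter $w>0$, that contains such a pair. The interval $[wa,2wa]$ meets only one set $L_jA_j$. If its level is $l$, then $x/x'>1-2^{-l}$, so $l<k$. Thus the concept meets $[a,2a]$ in at most $M_k$ intervals. Such concepts cannot shatter $2M_k+1$ further points of $W$. So no tuple in $W^{2M_k+3}$ beginning with such a pair is shattered, a contradiction. Theorem \ref{th:tal} completes the proof.
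\end{IEEEproof}

\begin{remark}
Translations alone do not suffice for Theorem \ref{th:main} either. The class of all translates of the patterns $A_j$ obeys the same lower bound. It is Glivenko--Cantelli under every distribution by the same argument, applied to pairs with $|x-x'|>2^{-k}$.
\end{remark}

\subsection{Dilations and translations}

\begin{theorem}\label{th:bias}
Let $d\ge1$.

(a) There is a set $A\subseteq\R^d$ such that the invariant class $\C_A$ has profile $(M_k)$.

(b) For every $n\ge\max(5,2d+1)$ there is a set $A\subseteq\R^d$ such that $\C_A$ has index at most $n$ and $m(\e,1/4)=\Theta(\e^{-d(n-4)-1})$ as $\e\to0$, with constants depending on $d$ and $n$.
\end{theorem}

\begin{IEEEproof}
(a) Fix any $k_0\ge1$ and $L\ge16$. The teeth of level $k\ge k_0$ are now the open boxes
\[M_k^{-1}\big(i+(0,2^{-k})\times(0,1/2)^{d-1}\big),\qquad i\in\{0,\dots,M_k-1\}^d.\]
They have total volume $2^{1-d-k}$ and are at least $1/(2M_k)$ apart in the maximum norm. Enumerate the patterns $A_1,A_2,\dots$ as before, and put
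\[A=\bigcup_{j\ge1}\pm(L^je_1+A_j).\]
Call the two cubes $\pm(L^je_1+[0,1]^d)$ the {\em blocks} of number $j$. Each is at distance at least $L^j/2$ from every other block of number at most $j$.

Every pattern is the trace of a concept on $[0,1]^d$. Lemma \ref{l:lower} with $I_0=\emptyset$ gives the lower bound in \eqref{eq:profile}.

Let $U$ be the part of $A$ coming from levels at most $k$. It consists of $B\le2kM_k^d2^{M_k^d}$ boxes. We claim that if a cube $W$ of side $w$ meets at least two teeth of $A\setminus U$, then the projection of $W\cap(A\setminus U)$ to the first axis has measure at most $2^{1-k}w$.

Suppose first that all teeth of $A\setminus U$ meeting $W$ lie in one block, of level $l>k$. Then $w\ge1/(2M_l)$, and the projection has measure at most $(wM_l+1)2^{-l}/M_l\le3\cdot2^{-l}w$. Otherwise, let $j$ be the largest number of a block involved. Then $w\ge L^j/2\ge j$, and the projection has measure at most $2j\,2^{-k-1}\le2^{-k}w$. This proves the claim.

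Apply the claim to $W=w[0,1]^d+b$. On $[0,1]^d$, every concept is within $2^{1-k}$ of the union of $\{x:wx+b\in U\}$ and at most one box. Boxes have a $2^{-k}$-cover of size $2^{O(k)}$. Together with Lemma \ref{l:upper}, this gives a $2^{2-k}$-cover of $\C_A$ whose size has logarithm $O(M_k^d)$. Move the centres into the class and apply Theorem \ref{th:BI}(a).

(b) Take $M_k=2^{k(n-4)}$. The sample complexity follows from \eqref{eq:profile}, and it remains to choose $L$ and $k_0$.

Let $X_1,\dots,X_n$ be a Gaussian sample with first coordinates $\xi_1,\dots,\xi_n$. Choose $0<\sigma<1$ so that, with probability at least $3/4$,
\begin{equation}\label{eq:good}
\sigma\le|\xi_i-\xi_j|\le\|X_i-X_j\|_\infty\le1/\sigma\qquad(i\ne j).
\end{equation}
Put $L=16/\sigma^2$. Suppose that \eqref{eq:good} holds and the sample is shattered. As $n>2d$, one of the points, say $X_n$, lies in the bounding box of the others. There are $w>0$ and $b$ such that $Y_i=wX_i+b$ belongs to $A$ exactly when $i<n$.

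The points $Y_1,\dots,Y_{n-1}$ lie in a single block. Otherwise, let $j$ be the largest number of a block containing one of them. Then $w/\sigma\ge L^j/2$. There are at least four points, and their first coordinates lie in three intervals of length at most $4L^{j-1}$: one for each block of number $j$, and one for all blocks of smaller number. So $w\sigma\le4L^{j-1}$. The two inequalities give $L\le8/\sigma^2$, which is false.

Let $k$ be the level of this block. The points do not lie in a single tooth, since that tooth would contain $Y_n$. Thus $w/\sigma\ge1/(2M_k)$, and also $w\sigma\le1$. Consequently $z=wM_k$ belongs to $[\sigma/2,M_k/\sigma]$, and $z(\xi_i-\xi_1)$ is within $2^{-k}$ of an integer for $2\le i<n$. Round $z$ up to a multiple $z'$ of $\sigma2^{-k}$. There are at most $2^{k+1}M_k/\sigma^2$ possible values of $z'$, and
\begin{equation}\label{eq:near}
\operatorname{dist}\big(z'(\xi_i-\xi_1),{\mathbb Z}\big)\le2^{1-k}\qquad(2\le i<n).
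\end{equation}

A unimodal density $p$ satisfies $\sum_{j\in\mathbb Z}p(x+j)\le1+\max p$. So for fixed $z'\ge\sigma/2$, the density of $z'\xi_i$ modulo one is at most $2/\sigma$. Conditioning on $\xi_1$, we see that \eqref{eq:near} has probability at most $(2^{3-k}/\sigma)^{n-2}$. Summing over the choice of the inner point, the level and $z'$, the sample is shattered with probability at most
\[\frac14+n\sum_{k\ge k_0}\frac{2^{k+1}2^{k(n-4)}}{\sigma^2}\Big(\frac{2^{3-k}}{\sigma}\Big)^{n-2}
=\frac14+\frac{2n\,8^{n-2}}{\sigma^n}\sum_{k\ge k_0}2^{-k}.\]
This is at most $1/2$ for large $k_0$.
\end{IEEEproof}

\subsection{Back to Sontag's architecture}

With activation function $\phi$, Sontag's architecture outputs $1$ on the input $x\in\R$ exactly when $\phi(wx)+\phi(-wx)>1$. In its {\em biased} version, $wx$ is replaced by $wx+b$. By a {\em sigmoid} we mean a function with positive derivative and limits $0$ and $1$ at $-\infty$ and $+\infty$.

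\begin{lemma}\label{l:sigmoid}
Let $A\subseteq\R$ be one of the sets constructed above for $d=1$. There is a real-analytic sigmoid $\phi$ with $\{x:\phi(x)+\phi(-x)>1\}=A$.
\end{lemma}

\begin{IEEEproof}
The set $A$ is a symmetric, locally finite union of open intervals, whose closures are disjoint and avoid $0$. Let $H_0$ be a Weierstrass product with $H_0(0)=1$ whose zeros are simple and are the squares of the positive endpoints of these intervals. Then $H(x)=-H_0(x^2)$ is even and real-analytic, and it is positive exactly on $A$. Put
\[h=\frac{1}{4(1+x^2)(1+|H|+|H'|)}.\]
A locally finite sum of small bump functions gives a smooth $u_0>0$ with $u_0+|u_0'|<h/2$. By Whitney's approximation theorem \cite{whitney}, there is a real-analytic $u$ such that $|u-u_0|$ and $|u'-u_0'|$ are everywhere less than $u_0/2$. Then $0<u<h$ and $|u'|<h$. These inequalities survive replacing $u$ by its even part, so we may assume that $u$ is even. Set
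\[\phi(x)=\frac12+\frac1\pi\arctan x+H(x)u(x).\]
Both $|Hu|$ and $|(Hu)'|$ are less than $1/(4(1+x^2))$, so $\phi$ is a sigmoid. Finally, $\phi(x)+\phi(-x)-1=2H(x)u(x)$.
\end{IEEEproof}

\begin{corollary}\label{c:rates}
Let $f$ be a function on $[2,\infty)$ such that $f(x)/x$ is non-decreasing and at least $\log_2x$. For Sontag's architecture, and also for its biased version, there is a real-analytic sigmoid such that, under the uniform distribution on $[0,1]$ and as $\e\to0$,
\[m(\e,1/4)=\Omega\big(f(1/\e)\big),\qquad
m(\e,\delta)=O\big(f(2^{10}/\e)+\e^{-1}\log(1/\delta)\big).\]
The network without bias can be taken Glivenko--Cantelli under every distribution. If $f$ is not polynomially bounded, then every biased network obeying the lower bound shatters almost every sample, and there is a distribution under which it is not learnable.
\end{corollary}

\begin{IEEEproof}
Apply Theorems \ref{th:nobias} and \ref{th:bias}(a) with $M_k=\lceil2^{-k-5}f(2^{k+5})\rceil$, and then Lemma \ref{l:sigmoid}. Use \eqref{eq:profile} with $2^{-k-5}<\e\le2^{-k-4}$ for the lower bound, and with $2^{4-k}\le\e<2^{5-k}$ for the upper bound. The last assertion follows from Theorem \ref{th:main} and Corollary \ref{c:every}.
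\end{IEEEproof}

\section{Conclusion}

Atoms are not needed for a sigmoidal network to have an arbitrarily high sample complexity. But for a network with a trainable first layer and regularly distributed inputs, a superpolynomial rate is possible only if almost every sample is shattered. Otherwise the index bounds the degree of the polynomial. For $n\ge\max(5,2d+1)$, the worst degree among invariant classes of index at most $n$ lies between $d(n-4)+1$ and $Kdn$. Three questions remain open.

{\em Problem 1.} Is the worst degree $(1+o(1))dn$ as $n\to\infty$?

{\em Problem 2.} Our networks have tied hidden weights and a fixed output unit, as Sontag's does. Can a network with an analytic sigmoid, all of whose parameters are trained independently, have a finite but superpolynomial sample complexity under the uniform distribution?

{\em Problem 3.} Is there an analogue of Theorem \ref{th:main} for invariant classes under singular self-similar distributions, such as the natural measure on the Cantor set?

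\end{document}
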